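\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\tr}{Tr}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}

\begin{document}

\title{A short proof of the entanglement-assisted classical and quantum
capacity theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hsieh and Wilde found a regularized formula for the rates at which a
finite-dimensional memoryless quantum channel can carry classical and quantum
information while consuming entanglement. We prove their theorem without
invoking any other coding theorem or protocol. The direct part uses one random
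code and one variance calculation for the Gram matrix of its corrupted
codewords. The resulting error bound contains three exponential terms, one for
each inequality of the capacity region. The converse derives all three
inequalities from a single bound on a coherent information. The codes are
deterministic, and they are reliable for every classical message and every
quantum input, including inputs entangled with a reference.
\end{abstract}

\section{Introduction}

A noisy quantum channel can carry both bits and qubits, and shared entanglement
can help it to carry more of each. The Holevo-Schumacher-Westmoreland (HSW)
theorem gives the rate for bits alone \cite{Hol,SW}, and the Lloyd-Shor-Devetak
theorem gives the rate for qubits alone \cite{Llo,ShorQ,Dev}. Each pair of the
three resources then has its own trade-off. Devetak and Shor treated bits and
qubits \cite{DS}, Shor treated bits and entanglement \cite{ShorE}, and Devetak,
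Harrow, and Winter treated qubits and entanglement by means of the
\textit{father protocol} \cite{DHW}.

Hsieh and Wilde determined the trade-off among all three resources \cite{HW}.
Their direct proof has several layers. It produces random father codes whose
average input is nearly a product state, pastes these codes together along the
codewords of an HSW code, and decodes in two stages with a gentle measurement.
This \textit{classically-enhanced father protocol} reaches one vertex of a
polyhedron of rates. Teleportation, super-dense coding, entanglement
distribution, and a cancellation lemma for resources supply the rest. The same
authors later gave a purely entropic converse, in a more general setting, with
a separate chain of inequalities for each face \cite{WH}. The textbook account
\cite{Wilde} also reaches a vertex first and then composes protocols.

The work closest to ours is that of Wakakuwa and Nakata \cite{WNtriple},
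presented also with Yamasaki \cite{NWY}. They assign an independent Haar
unitary to each classical message and decode both kinds of information at once,
and we do the same. Their analysis goes through a randomized partial decoupling
theorem \cite{WNpartial}. It yields one-shot bounds in terms of smooth
max-entropies, from which the asymptotic region must then be extracted. Recent
proofs based on Petz recovery \cite{CW,Cheng} address a different part of the
subject, namely unassisted quantum communication and distillation.

This article gives a complete proof of the Hsieh-Wilde theorem that needs none
of these protocols, no decoupling theorem, and no smooth entropies. Three
observations make it short.

\begin{enumerate}
\item The Gram matrix of the corrupted codewords satisfies the conditions for
perfect error correction \textit{in expectation}. All of its entries obey the
same variance bound, whether they concern one classical message or two. The
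variances add up to a multiple of the purity of the receiver's average state,
so this one number controls the classical and the quantum error together.

\item The sender's qubits and her half of the entanglement may not fit into the
subspace that she wants to send through the channel. She can simply measure the
excess and let the outcome select the subspace. We count the outcome as part of
the environment, so the receiver never has to decode it. With this step a
single construction covers the whole polyhedron.

\item In the converse, the message, the reference, and the receiver's half of
the entanglement are jointly maximally mixed. A bound on their joint coherent
information with the channel output therefore gives all three faces.
\end{enumerate}

Several ingredients come from earlier work. The second-moment method and the
use of type subspaces follow the quantum capacity proofs of Klesse \cite{Kle}
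and of Hayden, Horodecki, Winter, and Yard \cite{HHWY}. In particular,
Proposition~\ref{prop:oneshot} extends Klesse's purity bound to classical
messages and shared entanglement. The error-correction conditions are the
hybrid form \cite{BKK,GLZ} of the Knill-Laflamme conditions \cite{KL}. A random
partial measurement by the sender is the mechanism of state merging \cite{HOW},
and discarding half of a code space goes back to Barnum, Knill, and Nielsen
\cite{BKN}. A one-shot analogue of the coherent information in our converse
appears in Ref.~\cite{NWY}. Our contribution is the short proof that results
from the three observations above.

Section~\ref{sec:notation} fixes notation, Section~\ref{sec:protocol} defines
the task, and Section~\ref{sec:theorem} states the theorem. The converse is in
Section~\ref{sec:converse} and the direct part is in Section~\ref{sec:direct}.
Three brief appendices prove two elementary lemmas and the bound on the
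alphabet size.

\section{Definitions and Notation}
\label{sec:notation}

All systems are finite dimensional, all alphabets are finite, and logarithms
are base two. We write $[N]=\{1,\dots,N\}$ and $t_+=\max\{t,0\}$. The trace
norm is $\|\cdot\|_1$, the Hilbert-Schmidt norm is $\|\cdot\|_2$, and $\|\cdot\|$
is the norm of a vector or the operator norm. The symbol $\Phi$ denotes a
maximally entangled state. In terms of the von Neumann entropy $H$, the
\textit{coherent information} and the \textit{mutual information} are
\[
I(A\rangle B)\equiv H(B)-H(AB)=-H(A|B),\qquad
I(A;B)\equiv H(A)+I(A\rangle B).
\]

Fix a channel $\cN$ from $A'$ to $B$, with isometric extension $V:A'\to BF$ and
complementary channel $\cN^c$ from $A'$ to the environment $F$. An
\textit{ensemble} $\{p(x),\phi_x^{AA'}\}_{x\in\mathcal X}$ of pure states
determines the state
\begin{equation}
\sigma^{XABF}\equiv\sum_x p(x)\proj{x}^X\otimes V\phi_x^{AA'}V^\dagger ,
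\label{eq:sigma}
\end{equation}
and we refer to the ensemble by the same letter $\sigma$. Three quantities
describe its rates:
\begin{align}
I_1(\sigma)&\equiv I(AX;B)=H(A|X)+H(B)-H(F|X),\nonumber\\
I_2(\sigma)&\equiv I(A\rangle BX)=H(B|X)-H(F|X),\label{eq:I}\\
I_3(\sigma)&\equiv I(X;B)+I(A\rangle BX)=H(B)-H(F|X).\nonumber
\end{align}
The expressions on the right use $H(AB|X)=H(F|X)$, which holds because the
state of $ABF$ is pure for each $x$.

\section{A General Protocol for Entanglement-Assisted Communication}
\label{sec:protocol}

Alice holds a message $m\in[N]$ and a system $A_1$ of dimension $K$. She shares
with Bob a state $\Phi^{T_AT_B}$ of Schmidt rank $L$. She applies a channel
$\mathcal E_m$ from $A_1T_A$ to $A'^n$ and sends its output through
$\cN^{\otimes n}$. Bob applies an instrument to $B^nT_B$ and obtains a classical
estimate $\hat M$ and a system $B_1\cong A_1$.

These maps form an $(n,N,K,L,\epsilon)$ \textit{code} if, for every message $m$
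and every pure input $\varphi^{RA_1}$ with any reference $R$, the final state
$\Upsilon_m$ of $RB_1$ and the estimate satisfy
\begin{equation}
\Pr\{\hat M\neq m\}\leq\epsilon,\qquad
\|\Upsilon_m^{RB_1}-\varphi^{RB_1}\|_1\leq\epsilon .
\label{eq:good}
\end{equation}
A triple $(C,Q,E)$ of nonnegative rates is \textit{achievable} if, for all
$\epsilon,\delta>0$ and all sufficiently large $n$, there is such a code with
\begin{equation}
N=\lceil2^{n(C-\delta)}\rceil,\qquad K=\lceil2^{n(Q-\delta)}\rceil,\qquad
L=\lfloor2^{n(E+\delta)}\rfloor .
\label{eq:sizes}
\end{equation}
This is the definition of Ref.~\cite{HW} with the rounding made explicit. We
write $\mathcal C_{\mathrm{CQE}}(\cN)$ for the set of achievable triples.

\section{The Entanglement-Assisted Classical and Quantum Capacity Theorem}
\label{sec:theorem}

\begin{theorem}[Hsieh and Wilde \cite{HW}]
\label{thm:main}
For every finite-dimensional channel $\cN$,
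\begin{equation}
\mathcal C_{\mathrm{CQE}}(\cN)=
\overline{\bigcup_{k\geq1}\frac1k\,\mathcal C^{(1)}(\cN^{\otimes k})},
\label{eq:capacity}
\end{equation}
where $\mathcal C^{(1)}(\cN)$ consists of the triples $C,Q,E\geq0$ that satisfy
\begin{equation}
C+2Q\leq I_1(\sigma),\qquad Q-E\leq I_2(\sigma),\qquad C+Q-E\leq I_3(\sigma)
\label{eq:region}
\end{equation}
for some $\sigma$ of the form (\ref{eq:sigma}). The right side of
(\ref{eq:capacity}) is unchanged if we allow for $\cN^{\otimes k}$ only
ensembles with $|\mathcal X|\leq\min\{|A'|^k,|B|^k\}^2$.
\end{theorem}

The last assertion concerns the regularized formula. It implies that the
alphabets of Ref.~\cite{HW}, which may have one more letter, suffice in that
formula.

The following remark takes care of the closure. Let $\sigma$ be an ensemble for
$\cN^{\otimes k}$, and suppose that $C,Q,E\geq0$ satisfy (\ref{eq:region}) with
the right sides replaced by $I_i(\sigma)/k+\gamma$, where $\gamma>0$. Then
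\begin{equation}
\bigl((C-\gamma)_+,\,(Q-\gamma)_+,\,E+\gamma\bigr)\in
\tfrac1k\,\mathcal C^{(1)}(\cN^{\otimes k}).
\label{eq:slack}
\end{equation}
Indeed, the extra entanglement restores the last two inequalities. The left
side of the first either drops by at least $\gamma$ or becomes zero, and
$I_1\geq0$.

\section{The Converse Proof}
\label{sec:converse}

We need two standard facts. The \textit{data processing inequality}, a form of
strong subadditivity \cite{LR}, says that a channel acting on $B$ cannot
increase $I(A\rangle B)$, and that a channel acting on either system cannot
increase $I(A;B)$. The \textit{Alicki-Fannes inequality} \cite{AF} implies that
if $\|\rho^{AB}-\tau^{AB}\|_1\leq t<1$, then
$|I(A\rangle B)_\rho-I(A\rangle B)_\tau|\leq4t\log|A|+2$.

\begin{IEEEproof}[Converse]
Let $(C,Q,E)$ be achievable, and take a code with the sizes (\ref{eq:sizes})
and $\epsilon<1/3$. Run it on a uniformly random message, recorded in a
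register $M$, and on the input $\Phi^{RA_1}$. Put $A\equiv RT_B$. Let $\omega$ be
the state after the channel and $\omega'$ the state after the decoder.

Given $m$, let $\Upsilon_{m,m}$ be the unnormalized part of $\Upsilon_m$ in which
$\hat M=m$. By (\ref{eq:good}), the remaining part has trace at most $\epsilon$,
and so $\|\Upsilon_{m,m}-\Phi\|_1\leq2\epsilon$. Hence the marginal of $\omega'$ on
$M\hat MRB_1$ is within trace norm $3\epsilon$ of the ideal state, in which
$\hat M=M$ and $RB_1$ is in the state $\Phi$. The ideal state has
$I(MR\rangle\hat MB_1)=\log K$. With $r\equiv12\epsilon\log(NK)+2$, we obtain
\begin{align*}
h\equiv I(AM\rangle B^n)_\omega
&=I(MR\rangle B^nT_B)_\omega-H(T_B|B^n)_\omega\\
&\geq I(MR\rangle\hat MB_1)_{\omega'}-\log L\\
&\geq\log K-\log L-r .
\end{align*}
The equality is the chain rule. The first inequality uses data processing and
$H(T_B|B^n)\leq\log L$, and the second is the Alicki-Fannes inequality.

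Now write each $\mathcal E_m$ in Kraus form, and let $X$ record both $m$ and the
Kraus index. Given $X$, the state of $AA'^n$ is pure. We thus have an ensemble
$\sigma$ for $\cN^{\otimes n}$, and discarding the Kraus index from
$\sigma^{XAB^n}$ leaves $\omega^{MAB^n}$. Therefore
\begin{align*}
I_1(\sigma)&\geq I(AM;B^n)_\omega=h+\log(NKL),\\
I_2(\sigma)&\geq I(A\rangle B^nM)_\omega=h+H(M|B^n)_\omega\geq h,\\
I_3(\sigma)&\geq I(M;B^n)_\omega+I(A\rangle B^nM)_\omega=h+\log N .
\end{align*}
Each line begins with data processing. The equalities follow from the
definitions, because $\omega^{MRT_B}$ is maximally mixed. In the second line,
$H(M|B^n)\geq0$ because $M$ is classical.

Inserting the bound on $h$ and the sizes (\ref{eq:sizes}) shows that
(\ref{eq:slack}) applies with $k=n$ and $\gamma=3\delta+r/n$. Since
$\log(NK)\leq n(C+Q)+2$, we can make $\gamma$ arbitrarily small. Thus $(C,Q,E)$
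belongs to the right side of (\ref{eq:capacity}).
\end{IEEEproof}

\section{The Direct Coding Theorem}
\label{sec:direct}

We first bound the error of a random code by a purity. We then choose the
subspaces that Alice sends through the channel, and finally evaluate the purity
for that choice.

\subsection{Random Codes and Their Gram Matrices}

Let $U,U'$ be independent Haar unitaries on $\CC^D$, and let $O,Z$ be $D\times D$
matrices. Then
\begin{equation}
\EE\tr\{ZU'OU^\dagger\}=0,\qquad
\EE\tr\{ZUOU^\dagger\}=\frac{\tr Z\,\tr O}{D},
\label{eq:mean}
\end{equation}
and each of these two random traces has variance at most
\begin{equation}
2\|O\|_2^2\|Z\|_2^2/D^2 .
\label{eq:var}
\end{equation}
These are instances of Schur orthogonality, which says that
$\EE_g|\langle v|\pi(g)w\rangle|^2=\|v\|^2\|w\|^2/\dim\pi$ for an irreducible
unitary representation $\pi$ of a compact group. For the first trace, apply it
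to $O\mapsto U'OU^\dagger$ on all matrices, a space of dimension $D^2$. For the
second, subtracting the mean replaces $O$ and $Z$ by their traceless parts.
Conjugation is irreducible on the traceless matrices, which have dimension
$D^2-1\geq D^2/2$ when $D\geq2$. When $D=1$ the second variance is zero.

The decoder comes from the following form of Uhlmann's theorem \cite{Uhl},
which we prove in Appendix~\ref{app:gram}.

\begin{lemma}
\label{lem:gram}
Let $u_1,\dots,u_t\in\mathcal H$ and $v_1,\dots,v_t\in\mathcal H'$ have Gram
matrices $G$ and $G'$, where $\dim\mathcal H'\geq\max\{t,\dim\mathcal H\}$. There
is an isometry $\Delta:\mathcal H\to\mathcal H'$ such that
$\sum_i\|\Delta u_i-v_i\|^2\leq\|G-G'\|_1$.
\end{lemma}

In the next proposition, $V_m$ describes what happens to Alice's system when
she sends message $m$, and $W_m$ is an approximation to $V_m$ with a small
environment.

\begin{proposition}
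\label{prop:oneshot}
Let $N$ and $K$ be even and let $D\geq KL$. For each $m\in[N]$, let
$\mathcal P_m$ be a channel from $\CC^D$ to $A'^n$, and let
$V_m:\CC^D\to B^nF'$ be an isometric extension of
$\cN^{\otimes n}\circ\mathcal P_m$. Let $W_m:\CC^D\to B^n\otimes F_m$ be any
linear map, where $F_m\subseteq F'$ is a subspace of dimension at most $d$.
Define
\[
\eta\equiv\frac1{ND}\sum_m\|V_m-W_m\|_2^2,\qquad
\beta\equiv\frac1{ND}\sum_m\tr_{F'}\{W_mW_m^\dagger\},\qquad
\theta\equiv2\eta+2\sqrt{\frac{2NKd}{L}\tr\{\beta^2\}} .
\]
Then an $(n,N/2,K/2,L,4\sqrt\theta)$ code exists.
\end{proposition}

\begin{IEEEproof}
Regard $A_1T_A$ as a subspace of $\CC^D$, and draw independent Haar unitaries
$U_1,\dots,U_N$ on $\CC^D$. To send $m$, Alice applies $U_m$ and then
$\mathcal P_m$.

\textit{The Gram matrix.} Expand $W_m=\sum_eW_{me}\otimes\ket{f_{me}}$ in an
orthonormal basis $\{\ket{f_{me}}\}_e$ of $F_m$, so that $W_{me}:\CC^D\to B^n$.
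For $a\in[K]$, define the corrupted codewords
\[
u_{mae}\equiv W_{me}U_m\ket{a}^{A_1}\ket{\Phi}^{T_AT_B}\in B^nT_B .
\]
There are at most $NKd$ of them. Their Gram matrix $G$ has entries
\[
\langle u_{mae}|u_{m'a'e'}\rangle
=\tr\{W_{me}^\dagger W_{m'e'}\,U_{m'}O_{a'a}U_m^\dagger\},\qquad
O_{a'a}\equiv\ket{a'}\bra{a}\otimes\one^{T_A}/L .
\]
Here $\tr O_{a'a}=\delta_{aa'}$ and $\|O_{a'a}\|_2^2=1/L$. By (\ref{eq:mean}), the
entries of $\EE G$ are
$\delta_{mm'}\delta_{aa'}\tr\{W_{me}^\dagger W_{me'}\}/D$. Thus $\EE G$ is the Gram
matrix of the perfectly decoded vectors
\[
v_{mae}\equiv\ket{m}^{\hat M}\ket{a}^{B_1}\ket{g_{me}}^{B_2},
\]
where the vector $\ket{g_{me}}$ lists the entries of the matrix $W_{me}/\sqrt D$.
We pad the auxiliary system $B_2$ so that it is large enough for
Lemma~\ref{lem:gram}. Summing (\ref{eq:var}) over all entries of $G$ gives
\[
\EE\|G-\EE G\|_2^2
\leq\frac{2K^2}{LD^2}\sum_{m,e,m',e'}\|W_{me}^\dagger W_{m'e'}\|_2^2
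=\frac{2N^2K^2}{L}\tr\{\beta^2\},
\]
where the equality holds because $\sum_{m,e}W_{me}W_{me}^\dagger=ND\beta$.

\textit{The decoder.} We have $\|G-\EE G\|_1\leq\sqrt{NKd}\,\|G-\EE G\|_2$, and
(\ref{eq:mean}) gives
$\EE\|(V_m-W_m)U_m\ket a\ket\Phi\|^2=\|V_m-W_m\|_2^2/D$. By concavity of the
square root, the inequality
\begin{equation}
2\sum_{m,a}\|(V_m-W_m)U_m\ket a\ket\Phi\|^2+2\|G-\EE G\|_1\leq NK\theta
\label{eq:fix}
\end{equation}
holds in expectation. Fix unitaries for which it holds, and let
$\Delta:B^nT_B\to\hat MB_1B_2$ be the isometry that Lemma~\ref{lem:gram} gives for
the vectors $u_{mae}$ and $v_{mae}$. Put
$\ket{\xi_m}\equiv\sum_e\ket{g_{me}}\ket{f_{me}}$, and define a linear map
$\Lambda_m$ on $A_1$ by
\begin{align*}
\Lambda_m\ket a&\equiv\Delta V_mU_m\ket a\ket\Phi-\ket m\ket a\ket{\xi_m}\\
&=\Delta(V_m-W_m)U_m\ket a\ket\Phi
+\sum_e(\Delta u_{mae}-v_{mae})\otimes\ket{f_{me}} .
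\end{align*}
The bound $\|u+v\|^2\leq2\|u\|^2+2\|v\|^2$, Lemma~\ref{lem:gram}, and
(\ref{eq:fix}) now give $\sum_m\|\Lambda_m\|_2^2\leq NK\theta$.

\textit{Expurgation.} By Markov's inequality, we can keep $N/2$ messages with
$\|\Lambda_m\|_2^2\leq2K\theta$. For each of them, at least $K/2$ eigenvalues of
$\Lambda_m^\dagger\Lambda_m$ are at most $4\theta$. Hence $\Lambda_m$ has operator
norm at most $2\sqrt\theta$ on some subspace $S_m\subseteq A_1$ of dimension
$K/2$. Alice embeds her quantum input in $S_m$ before encoding. Bob applies
$\Delta$, measures $\hat M$, and discards $B_2$. He then undoes the embedding for
the message that he found, giving a fixed output if that message was not kept
or if $B_1$ lies outside its subspace.

The operator norm does not change when we adjoin a reference. For every unit
vector $\ket\varphi\in R\otimes S_m$, the global state vector after $\Delta$ is
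therefore within $2\sqrt\theta$ of $\ket m\ket\varphi\ket{\xi_m}$. Whatever the
norm of $\ket{\xi_m}$, the latter vector lies in the range of the projector
$\proj m\otimes\proj\varphi\otimes\one$, so the actual state passes this test
with probability at least $1-4\theta$. It follows that
$\Pr\{\hat M\neq m\}\leq\min\{1,4\theta\}\leq4\sqrt\theta$ and that
$\bra\varphi\Upsilon_m\ket\varphi\geq1-4\theta$. The inequality
$\|\Upsilon-\varphi\|_1\leq2\sqrt{1-\bra\varphi\Upsilon\ket\varphi}$ \cite{FG}
gives the second condition in (\ref{eq:good}).
\end{IEEEproof}

\subsection{Associating a Subspace with a Classical String}

Given an ensemble, diagonalize its channel inputs:
\[
\rho_x\equiv\phi_x^{A'}=\sum_{y=1}^{|A'|}p(y|x)\proj{\psi_{xy}} .
\]
Call the ensemble \textit{rational} if all the numbers $p(x,y)\equiv p(x)p(y|x)$
are rational, and call $n$ \textit{admissible} if all the numbers $np(x,y)$ are
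integers. For such an $n$, let $\mathcal T$ be the set of strings $x^n$ of type
(empirical distribution) $p(x)$. To each $x^n\in\mathcal T$ we associate the
orthonormal vectors
\begin{equation}
\ket{\psi_{x_1y_1}}\otimes\cdots\otimes\ket{\psi_{x_ny_n}},\qquad
(x^n,y^n)\text{ of joint type }p(x,y).
\label{eq:basis}
\end{equation}
Their number $s$ does not depend on $x^n$. Let $\iota_{x^n}:\CC^s\to A'^n$ be an
isometry that maps the standard basis onto them.

The next lemma collects the effect of the usual typical projections, and
Appendix~\ref{app:typ} proves it. In the lemma and in
Proposition~\ref{prop:block}, the terms $O(\cdot)$ and $o(\cdot)$ depend only on
the channel and the ensemble.

\begin{lemma}
\label{lem:typ}
For a rational ensemble and admissible $n$, we have $s\geq2^{nH(A|X)-o(n)}$.
Moreover, for $x^n\in\mathcal T$ there are subspaces $F_{x^n}\subseteq F^n$ and
contractions $\Gamma_{x^n}:\CC^s\to B^n\otimes F_{x^n}$ such that, with
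$\beta_{x^n}\equiv\tr_{F^n}\{\Gamma_{x^n}\Gamma_{x^n}^\dagger\}/s$,
\begin{align}
\tfrac1s\|V^{\otimes n}\iota_{x^n}-\Gamma_{x^n}\|_2^2&=O(n^{-1/3}),&
\dim F_{x^n}&\leq2^{nH(F|X)+o(n)},\label{eq:typ1}\\
\|\beta_{x^n}\|&\leq2^{-nH(B|X)+o(n)},&
\|\EE\beta_{x^n}\|&\leq2^{-nH(B)+o(n)}.\label{eq:typ2}
\end{align}
The expectation is over a uniformly random $x^n\in\mathcal T$.
\end{lemma}

\subsection{Construction of the Code}

\begin{proposition}
\label{prop:block}
For a rational ensemble $\sigma$, admissible $n$, and any positive integers
$N,K,L$, there is an $(n,N,K,L,\epsilon)$ code with
\begin{equation}
\epsilon^2\leq O(n^{-1/3})+2^{o(n)}
\left(NK^2\,2^{-nI_1(\sigma)}+\frac KL\,2^{-nI_2(\sigma)}
+\frac{NK}L\,2^{-nI_3(\sigma)}\right)^{1/2}.
\label{eq:three}
\end{equation}
\end{proposition}

\begin{IEEEproof}
Doubling $N$ and $K$ changes the bound by at most a constant factor. It is
therefore enough to take $N,K$ even and find a code with sizes $N/2,K/2,L$.

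Put $J\equiv\lceil KL/s\rceil$ and $\CC^D\equiv\CC^J\otimes\CC^s$, so that
$D\geq KL$. Draw strings $x^n(m,j)$, for $m\in[N]$ and $j\in[J]$, independently
and uniformly from $\mathcal T$. The channel $\mathcal P_m$ measures $\CC^J$ and,
on outcome $j$, applies $\iota_{x^n(m,j)}$ to $\CC^s$. We place the outcome in the
environment $F'\equiv\CC^J\otimes F^n$ and take
\[
V_m\equiv\sum_j\proj j\otimes V^{\otimes n}\iota_{x^n(m,j)},\qquad
W_m\equiv\sum_j\proj j\otimes\Gamma_{x^n(m,j)},\qquad
F_m\equiv\bigoplus_j\,\ket j\otimes F_{x^n(m,j)} .
\]
For every choice of strings, (\ref{eq:typ1}) shows that
Proposition~\ref{prop:oneshot} applies with
\[
\eta=O(n^{-1/3}),\qquad d=J\,2^{nH(F|X)+o(n)},\qquad
\beta=\frac1{NJ}\sum_{m,j}\beta_{x^n(m,j)} .
\]
Averaging over the strings, we find
\begin{align*}
\frac{NKd}L\,\EE\tr\{\beta^2\}
&\leq\frac{NKd}L\left(\frac{\EE\tr\{\beta_{x^n}^2\}}{NJ}
+\tr\{(\EE\beta_{x^n})^2\}\right)\\
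&\leq2^{o(n)}\left(\frac KL\,2^{-nI_2}+J\,\frac{NK}L\,2^{-nI_3}\right)\\
&\leq2^{o(n)}\left(\frac KL\,2^{-nI_2}+\frac{NK}L\,2^{-nI_3}
+NK^2\,2^{-nI_1}\right).
\end{align*}
The first inequality holds because $\beta$ is an average of $NJ$ independent
copies of $\beta_{x^n}$. The second uses (\ref{eq:typ2}), (\ref{eq:I}), and the
fact that $\tr\{\tau^2\}\leq\|\tau\|$ for a positive operator $\tau$ of trace at
most one. The third uses $J\leq1+KL/s$, the lower bound on $s$, and
$I_1=I_3+H(A|X)$. We fix strings for which $\tr\{\beta^2\}$ is at most its
expectation and apply Proposition~\ref{prop:oneshot}.
\end{IEEEproof}

The three terms in (\ref{eq:three}) correspond to the three inequalities in
(\ref{eq:region}), and it remains only to insert the rates.

\begin{IEEEproof}[Direct Coding Theorem]
Let $(C,Q,E)$ belong to the right side of (\ref{eq:capacity}), and let
$\delta>0$. If $C=Q=0$, then $N=K=1$ in (\ref{eq:sizes}) and there is nothing to
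send. Otherwise, the sizes (\ref{eq:sizes}) grow at the rates
$C'=(C-\delta)_+$, $Q'=(Q-\delta)_+$, and $E'=E+\delta$. Passing to these rates
strictly decreases each left side in (\ref{eq:region}). Hence there are an
integer $k$ and an ensemble $\sigma$ for $\cN^{\otimes k}$ such that
\[
C'+2Q'<I_1(\sigma)/k,\qquad Q'-E'<I_2(\sigma)/k,\qquad
C'+Q'-E'<I_3(\sigma)/k .
\]
With the eigenvectors $\psi_{xy}$ fixed, the quantities (\ref{eq:I}) are
continuous in $p(x,y)$, so we may take $\sigma$ to be rational.

Given $n$ uses of $\cN$, let $n'=n/k-O(1)$ be the largest admissible integer with
$kn'\leq n$. Apply Proposition~\ref{prop:block} to $n'$ uses of
$\cN^{\otimes k}$, with the sizes (\ref{eq:sizes}), and leave the other uses idle.
All three terms in the parentheses in (\ref{eq:three}) decay exponentially in
$n$, so the error tends to zero.
\end{IEEEproof}

Together with the converse and the alphabet bound in
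Appendix~\ref{app:alphabet}, this proves Theorem~\ref{thm:main}.

\subsection{Special Cases}

The rates of the protocols used in earlier proofs now appear as consequences.
The classically-enhanced father rates
$\bigl(I(X;B),\frac12I(A;B|X),\frac12I(A;F|X)\bigr)$ are the point at which all
three inequalities in (\ref{eq:region}) are tight. A trivial $X$ gives the
father rates, and a trivial $A$ gives the HSW rate.

The noiseless classical bit channel shows the purpose of the register $\CC^J$.
For uniformly distributed basis states we have $s=1$, $I_1=I_3=1$, and $I_2=0$.
Alice then measures all of $A_1T_A$ in a random basis and sends a random hash of
the outcome. By (\ref{eq:three}), this achieves $(0,\frac12,\frac12)$, which are
the rates of teleportation.

\section{Conclusion}

We have proved the entanglement-assisted classical and quantum capacity theorem
from one Gram matrix estimate and one coherent information estimate. The
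argument covers the setting of Ref.~\cite{HW}, in which communication is
generated and entanglement is consumed. It would be interesting to find an
equally direct code for the larger region of Ref.~\cite{WH}, where each rate may
have either sign.

\appendices

\section{Proof of Lemma~\ref{lem:gram}}
\label{app:gram}

\begin{IEEEproof}
Let $S$ and $S'$ be the matrices with columns $u_i$ and $v_i$, so that
$G=S^\dagger S$ and $G'=S'^\dagger S'$. The polar decomposition gives
$S'=P\sqrt{G'}$ for an isometry $P:\CC^t\to\mathcal H'$. Since
$\|Sc\|=\|P\sqrt Gc\|$ for all $c\in\CC^t$, the rule $Sc\mapsto P\sqrt Gc$ defines
an isometry on the range of $S$. Extend it to an isometry $\Delta$ on
$\mathcal H$. Then
\[
\sum_i\|\Delta u_i-v_i\|^2=\|\Delta S-S'\|_2^2
=\|\sqrt G-\sqrt{G'}\|_2^2\leq\|G-G'\|_1 .
\]
The last step is the Powers-St{\o}rmer inequality \cite[Lemma~4.1]{PS}, which
holds for all positive semidefinite $G$ and $G'$.
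\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:typ}}
\label{app:typ}

\begin{IEEEproof}
Put $\rho\equiv\sum_xp(x)\rho_x$, $\rho_{x^n}\equiv\bigotimes_i\rho_{x_i}$, and
$\kappa\equiv(n+1)^{|\mathcal X||A'|}$. Each vector in (\ref{eq:basis}) is an
eigenvector of $\rho_{x^n}$ with eigenvalue
$\prod_ip(y_i|x_i)=2^{-nH(A|X)}$. The probability that $n$ independent samples
from $p(x,y)$ have exactly the type $p(x,y)$ is therefore the product of
$\Pr\{X^n\in\mathcal T\}$ and $s\,2^{-nH(A|X)}$. This probability is at least
$1/\kappa$ \cite[Theorem~11.1.4]{CT}. Both factors are at most one, so both are
at least $1/\kappa$. As all strings in $\mathcal T$ are equally likely, we obtain
\begin{equation}
s\geq2^{nH(A|X)}/\kappa,\qquad
\iota_{x^n}\iota_{x^n}^\dagger/s\leq\kappa\,\rho_{x^n},\qquad
\EE\rho_{x^n}\leq\kappa\,\rho^{\otimes n}.
\label{eq:dom}
\end{equation}

For a product state $\tau=\bigotimes_i\tau_i$ and a number $h$, let $\Pi$ be the
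spectral projector of $\tau$ for the eigenvalues $\lambda>0$ with
$|nh+\log\lambda|\leq n^{2/3}$. Then
\begin{equation}
\tr\Pi\leq2^{nh+n^{2/3}},\qquad
\|\Pi\tau\Pi\|\leq2^{-nh+n^{2/3}},\qquad\Pi\tau\Pi\leq\tau .
\label{eq:proj}
\end{equation}
Let $\Pi^B$, $\Pi^B_{x^n}$, and $\Pi^F_{x^n}$ be the projectors for the respective
choices
\[
(\tau_i,h)=\bigl(\cN(\rho),H(B)\bigr),\qquad
\bigl(\cN(\rho_{x_i}),H(B|X)\bigr),\qquad
\bigl(\cN^c(\rho_{x_i}),H(F|X)\bigr).
\]
Let $F_{x^n}$ be the range of $\Pi^F_{x^n}$, which has the required dimension,
and define
\[
\Gamma_{x^n}\equiv\Pi^B\,\Pi^B_{x^n}\,\Pi^F_{x^n}\,V^{\otimes n}\iota_{x^n}.
\]

Let $w$ be the image under $V^{\otimes n}$ of a vector in (\ref{eq:basis}). Take
any of the three choices, and measure $-\log\tau_i$ at each position $i$. The
outcomes are independent because $w$ is a product over the positions. They are
bounded by a constant because $\psi_{x_iy_i}$ lies in the supports of
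$\rho_{x_i}$ and $\rho$, so that its output lies in the support of $\tau_i$.
Their sum has mean exactly $nh$ because the joint type is $p(x,y)$. For the
second choice, for example, the mean is
\[
-n\sum_{x,y}p(x,y)\tr\{\cN(\psi_{xy})\log\cN(\rho_x)\}=nH(B|X).
\]
Chebyshev's inequality gives $\|w-\Pi w\|^2=O(n)/n^{4/3}$ for each of the three
projectors. For any projectors,
$\|w-\Pi_1\Pi_2\Pi_3w\|\leq\sum_l\|w-\Pi_lw\|$. Squaring and averaging over the
$s$ vectors $w$ proves the first estimate in (\ref{eq:typ1}).

Removing $\Pi^F_{x^n}$ from $\Gamma_{x^n}$ can only increase $\beta_{x^n}$ in the
operator order. Hence (\ref{eq:dom}) and (\ref{eq:proj}) give
\[
\beta_{x^n}\leq\kappa\,\Pi^B\Pi^B_{x^n}\cN^{\otimes n}(\rho_{x^n})\Pi^B_{x^n}\Pi^B
\leq\kappa\,\Pi^B\cN^{\otimes n}(\rho_{x^n})\Pi^B .
\]
The middle operator has norm at most $\kappa\,2^{-nH(B|X)+n^{2/3}}$. The
expectation of the last is at most
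$\kappa^2\,\Pi^B\cN(\rho)^{\otimes n}\Pi^B$, which has norm at most
$\kappa^2\,2^{-nH(B)+n^{2/3}}$. This proves (\ref{eq:typ2}).
\end{IEEEproof}

\section{The Size of the Alphabet}
\label{app:alphabet}

We prove the last assertion of Theorem~\ref{thm:main} by a standard convexity
argument.

\begin{IEEEproof}
Take an ensemble $\sigma=\{p(x),\phi_x\}$ for $\cN^{\otimes k}$, and put
$q\equiv\min\{|A'|^k,|B|^k\}$. Let $\tau_x$ be the channel input for the letter
$x$ if $|A'|\leq|B|$, and the channel output otherwise. Keep the states $\phi_x$
fixed, and consider the polytope of vectors $p'\geq0$ with
$\sum_xp'(x)\tau_x=\sum_xp(x)\tau_x$. These are $q^2$ real linear equations, and
they imply normalization. Every vertex is therefore a distribution on at most
$q^2$ letters. On the polytope $H(B)$ is constant, so $I_1,I_2,I_3$ are affine in
$p'$ by (\ref{eq:I}).

Write $p=\sum_l\lambda_lp_l$ as a convex combination of vertices, with
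corresponding ensembles $\sigma_l$. Choose nonnegative integers $t_l$ with sum
$t$ such that $t_l/t\to\lambda_l$ as $t\to\infty$. The product
$\sigma'\equiv\bigotimes_l\sigma_l^{\otimes t_l}$ is an ensemble for
$\cN^{\otimes kt}$ with at most $(q^t)^2$ letters, as required. Since the $I_i$
add under tensor products,
\[
\frac{I_i(\sigma')}{kt}=\frac1k\sum_l\frac{t_l}t\,I_i(\sigma_l)
\longrightarrow\frac{I_i(\sigma)}k,\qquad i=1,2,3.
\]
By (\ref{eq:slack}), every triple that $\sigma$ contributes to
(\ref{eq:capacity}) is a limit of triples contributed by the ensembles
$\sigma'$.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Hol} A.~S. Holevo, ``The capacity of the quantum channel with general
signal states,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, p.~269, 1998.

\bibitem{SW} B.~Schumacher and M.~D. Westmoreland, ``Sending classical
information via noisy quantum channels,'' \emph{Phys. Rev. A}, vol.~56, p.~131,
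1997.

\bibitem{Llo} S.~Lloyd, ``Capacity of the noisy quantum channel,'' \emph{Phys.
Rev. A}, vol.~55, p.~1613, 1997.

\bibitem{ShorQ} P.~W. Shor, ``The quantum channel capacity and coherent
information,'' MSRI Workshop on Quantum Computation, 2002.

\bibitem{Dev} I.~Devetak, ``The private classical capacity and quantum capacity
of a quantum channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, p.~44, 2005.

\bibitem{DS} I.~Devetak and P.~W. Shor, ``The capacity of a quantum channel for
simultaneous transmission of classical and quantum information,'' \emph{Commun.
Math. Phys.}, vol.~256, p.~287, 2005.

\bibitem{ShorE} P.~W. Shor, ``The classical capacity achievable by a quantum
channel assisted by limited entanglement,'' arXiv:quant-ph/0402129.

\bibitem{DHW} I.~Devetak, A.~W. Harrow, and A.~Winter, ``A resource framework
for quantum Shannon theory,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, p.~4587,
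2008.

\bibitem{HW} M.-H. Hsieh and M.~M. Wilde, ``Entanglement-assisted communication
of classical and quantum information,'' \emph{IEEE Trans. Inf. Theory},
vol.~56, p.~4682, 2010, arXiv:0811.4227.

\bibitem{WH} M.~M. Wilde and M.-H. Hsieh, ``The quantum dynamic capacity
formula of a quantum channel,'' \emph{Quantum Inf. Process.}, vol.~11, p.~1431,
2012, arXiv:1004.0458.

\bibitem{Wilde} M.~M. Wilde, \emph{Quantum Information Theory}, 2nd~ed.
Cambridge University Press, 2017.

\bibitem{WNtriple} E.~Wakakuwa and Y.~Nakata, ``One-shot triple-resource
trade-off in quantum channel coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~69,
2023.

\bibitem{NWY} Y.~Nakata, E.~Wakakuwa, and H.~Yamasaki, ``One-shot quantum error
correction of classical and quantum information,'' arXiv:2011.00668.

\bibitem{WNpartial} E.~Wakakuwa and Y.~Nakata, ``One-shot randomized and
nonrandomized partial decoupling,'' arXiv:1903.05796.

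\bibitem{CW} M.~Can and M.~M. Wilde, ``One-shot entanglement generation and
distillation via Petz recovery and binary hypothesis testing,''
arXiv:2610.31501.

\bibitem{Cheng} H.-C. Cheng, ``Quantum communication: a discrimination
approach,'' arXiv:2610.40358.

\bibitem{Kle} R.~Klesse, ``A random-coding based proof for the quantum coding
theorem,'' arXiv:0712.2558.

\bibitem{HHWY} P.~Hayden, M.~Horodecki, A.~Winter, and J.~Yard, ``A decoupling
approach to the quantum capacity,'' arXiv:quant-ph/0702005.

\bibitem{BKK} C.~B\'eny, A.~Kempf, and D.~W. Kribs, ``Generalization of quantum
error correction via the Heisenberg picture,'' \emph{Phys. Rev. Lett.},
vol.~98, 100502, 2007.

\bibitem{GLZ} M.~Grassl, S.~Lu, and B.~Zeng, ``Codes for simultaneous
transmission of quantum and classical information,'' arXiv:1701.06963.

\bibitem{KL} E.~Knill and R.~Laflamme, ``Theory of quantum error-correcting
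codes,'' \emph{Phys. Rev. A}, vol.~55, p.~900, 1997.

\bibitem{HOW} M.~Horodecki, J.~Oppenheim, and A.~Winter, ``Quantum state
merging and negative information,'' \emph{Commun. Math. Phys.}, vol.~269,
p.~107, 2007.

\bibitem{BKN} H.~Barnum, E.~Knill, and M.~A. Nielsen, ``On quantum fidelities
and channel capacities,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, p.~1317,
2000.

\bibitem{LR} E.~H. Lieb and M.~B. Ruskai, ``Proof of the strong subadditivity
of quantum-mechanical entropy,'' \emph{J. Math. Phys.}, vol.~14, p.~1938, 1973.

\bibitem{AF} R.~Alicki and M.~Fannes, ``Continuity of quantum conditional
information,'' \emph{J. Phys. A}, vol.~37, p.~L55, 2004.

\bibitem{Uhl} A.~Uhlmann, ``The `transition probability' in the state space of
a $*$-algebra,'' \emph{Rep. Math. Phys.}, vol.~9, p.~273, 1976.

\bibitem{FG} C.~A. Fuchs and J.~van~de Graaf, ``Cryptographic
distinguishability measures for quantum-mechanical states,'' \emph{IEEE Trans.
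Inf. Theory}, vol.~45, p.~1216, 1999.

\bibitem{PS} R.~T. Powers and E.~St{\o}rmer, ``Free states of the canonical
anticommutation relations,'' \emph{Commun. Math. Phys.}, vol.~16, p.~1, 1970.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information
Theory}, 2nd~ed. Wiley, 2006.

\end{thebibliography}

\end{document}
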